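# The Price of an Implicit Projection: Tight Loop Bounds for Looped Transformers on Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A looped Transformer with constant feature dimension has no room to store the graph induced by a hypergraph, so it recomputes that graph from the incidence matrix. We determine how many loops this costs. With $K$ tokens, $O(\log K)$ bits of precision and feature dimension $d$, counting the walks of length three between all pairs of vertices takes $\widetilde\Theta(K^2/d^2)$ loops. Direct access to the graph would allow $K$ loops at constant $d$, so keeping the graph implicit costs a factor of nearly $K$. We also settle local hypergraph motif counting at constant $d$. For $\epsilon\le\log^{-8}K$, estimating the motif counts of all pairs of hyperedges within $\epsilon K$ takes $\widetilde\Theta(K\min\{K,\epsilon^{-2}\})$ loops. Hence the better of enumeration and uniform sampling is optimal up to logarithmic factors. The lower bounds are unconditional, and they allow randomization and arbitrary preprocessing.

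## 1 Introduction

Neural algorithmic reasoning [VB21] asks neural networks to carry out classical algorithms. Looped Transformers are well suited to this purpose, since one small block can be applied as often as a computation requires. They can run general programs [GRS+23], and attention heads that multiply by an adjacency matrix let them execute graph algorithms with constant feature dimension [BF24].

Huang, Liang, Shi, Song and Zhuang [HLS+25] carried this approach to hypergraphs, using heads that multiply by the incidence matrix. Many hypergraph algorithms work on a derived graph, which joins vertices that share a hyperedge or hyperedges that share a vertex. On $K$ tokens this graph does not fit in a constant number of columns, so their *degradation* mechanism regenerates it on demand. In discussing motif counting, they observe that recomputation saves columns and adds iterations [HLS+25, Section 4.3]. They do not quantify this exchange, and they leave sampling algorithms aside.

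The usual lower-bound methods cannot measure the exchange. Since $K$ matrix-vector products reveal the entire input, counting queries or communicated bits never proves that more than $K$ loops are needed. Recomputation, in contrast, readily takes $K^2$ loops. This leads to the question we study:

> *How many loops must a looped Transformer pay for not storing the projection of a hypergraph, and how much of that price can sampling recover?*

**Our Contribution.** We answer the question, up to logarithmic factors, for two counting tasks.

- We prove a tight tradeoff between feature dimension and loops for counting walks in the degraded graph (Theorem 4.1). It follows that one product with this graph costs $\widetilde\Theta(K)$ loops at constant dimension, even after amortization (Corollary 4.2).
- We prove a tight tradeoff between accuracy and loops for local motif counting (Theorem 4.3). In particular, additive error $\sqrt K$ is essentially as expensive as exact counting.

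**Roadmap.** Section 2 reviews related work and Section 3 fixes the model. Section 4 states the main results. Section 5 describes the ingredients of the lower bounds, and Section 6 gives the matching simulations. Section 7 concludes. Complete proofs are in the appendix.

## 2 Related Work

### 2.1 Limits of Transformers on Graphs

The constructions of [BF24, HLS+25] establish that particular algorithms can be simulated. Communication arguments give lower bounds for message-passing networks [Lou20] and for attention [SHT23]. Heads that multiply by the input matrix fall within the matrix-vector query model of [SWYZ19], where every problem has complexity at most $K$. We know of no earlier superlinear loop lower bound for a natural task in the architecture of [BF24, HLS+25].

### 2.2 Hypergraph Motifs

Lee, Ko and Shin [LKS20] introduced the 26 motifs on three hyperedges. They gave exact and sampling algorithms for counting them, and also considered computing the projection on the fly. Recent work studies the sequential running time of this and related counting problems [BCF26, KR26, PSCS26].

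### 2.3 Time-Space Tradeoffs

We use the phase method of Borodin and Cook [BC82]. Its communication version was developed in [BTY94, KSW07, Kla10]. The closest precedent for Theorem 4.1 is Abrahamson's tradeoff for the product of three matrices [Abr91]. That bound charges for each entry read, whereas one loop touches every entry. Indeed, a product of three incidence matrices takes only $O(K)$ loops.

Our approximate bound builds on the Gap-Hamming lower bound [CR12], and the singular-value argument is adapted from the proofs in [Vid12, She12]. General strong direct product theorems for rectangle-type bounds are known [JY12]. We need a version in which the protocol chooses which of many overlapping outputs to report. Theorems that permit such a choice are called *selective* in [BKW26], which proves them for quantum queries. We obtain ours by counting complete bipartite subgraphs, a device used in communication complexity under the name of grid norms [KLM24]. We combine it with products of standard dispersers [Sip88] taken at every aspect ratio.

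## 3 Preliminaries

Section 3.1 gives notation, Section 3.2 defines the two tasks, and Section 3.3 describes the architecture.

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$, and $\log$ has base two. The symbols $\widetilde\Omega$ and $\widetilde\Theta$ hide powers of $\log K$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For $x,y\in\{\pm1\}^b$, the number of coordinates in which they agree is $\mathrm{agr}(x,y)=(b+x^\top y)/2$.

### 3.2 Hypergraph

A hypergraph $H$ has $n_v$ vertices and $n_e$ hyperedges, all of unit weight, where $n_v,n_e<K$. Its padded incidence matrix $\widetilde A\in\{0,1\}^{K\times K}$ is indexed by $0,\dots,K-1$. We have $\widetilde A_{i,j}=1$ exactly when vertex $i\in[n_v]$ lies in hyperedge $j\in[n_e]$.

**Definition 3.1 (Degraded graph).** The matrix $B\in\{0,1\}^{n_v\times n_v}$ has $B_{u,w}=1$ exactly when $u\ne w$ and some hyperedge contains both. The *walk table* of $H$ is $B^3$.

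Transposing $\widetilde A$ turns $B$ into the unweighted projected graph of [LKS20]. Our results on $B$ hold for that graph as well.

**Definition 3.2 (Local motif table).** The *motif* of three distinct connected hyperedges records which of the seven regions of their Venn diagram are empty, up to reordering the hyperedges [LKS20]. For a motif $t$ and hyperedges $e\ne f$, let $C_t(e,f)$ be the number of hyperedges $g$ such that $\{e,f,g\}$ has motif $t$. A motif is *rich* if at most one region is empty.

The numbers $C_t(e,f)$ are what the algorithm MoCHy-A$^+$ of [LKS20] computes for each sampled pair. There are four rich motifs. The one with an empty center is a violation of the Helly property.

### 3.3 Looped Transformers

We use the layer of [HLS+25] and make its precision explicit.

**Definition 3.3 (Transformer with precision $p$).** The state is a matrix $X\in\mathbb R^{K\times d}$. For three sets of heads $\mathcal M_0,\mathcal M_1,\mathcal M_2$, a layer computes
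$$Y_j=\sum_{i\in\mathcal M_j}\sigma\big(XW_Q^{(i)}W_K^{(i)\top}X^\top\big)XW_V^{(i)},\qquad f(X)=f_{\rm mlp}\big(X+Y_0+\widetilde AY_1+\widetilde A^\top Y_2\big).$$
Here $\sigma$ is the hardmax, which averages over ties, and $f_{\rm mlp}$ is a row-wise ReLU network with a residual connection. The entries of each $Y_j$ and of each state are rounded to the fixed-point set
$$\{a2^{-\lfloor p/2\rfloor}:a\in\mathbb Z,\ |a|<2^{p-1}\},\qquad p\ge\log K.$$
All other arithmetic is exact. One *loop* applies $m=O(1)$ layers. The weights may depend on $K$.

Our tables are larger than the state, so they are read off as the computation proceeds.

**Definition 3.4 (Reporting a table).** The initial state may be random and may depend on $n_v$ and $n_e$. After each loop, a decoder maps the loop number and the state to a list of table positions with values. The Transformer *reports a table within error $\Delta$ in $T$ loops* if, for every $H$, the following both hold with probability at least $2/3$:

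- Every position is listed during the first $T$ loops.
- Every value listed in those loops is within $\Delta$ of the truth.

The order of reporting may depend on the input. One loop can report $K$ entries, so the size of a table accounts for only $K$ loops.

## 4 Main Results

Section 4.1 treats the degraded graph, Section 4.2 treats motifs, and Section 4.3 discusses scope. Throughout this section $p=\Theta(\log K)$ with a sufficiently large constant, and $d$ is at least a sufficiently large constant.

### 4.1 Degradation

Our first result shows that feature dimension reduces the number of loops quadratically, and no faster.

**Theorem 4.1 (Walk table, informal version of Theorems C.2 and D.1).** *For $d\le K$, the minimum number of loops in which a Transformer of feature dimension $d$ reports $B^3$ exactly is $\widetilde\Theta(K^2/d^2)$.*

The graph Transformer of [BF24] has heads that multiply by $B$ itself. It reports one column of $B^3$ per loop at constant dimension. Comparing the two models gives the price of degradation.

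**Corollary 4.2 (Price of degradation).** *At constant feature dimension, a product of $B$ with a vector in $\{0,\dots,K^2\}^{n_v}$ can be computed in $O(K)$ loops. Every method needs $\widetilde\Omega(K)$ loops per product in the worst case, even when the cost is averaged over $3K$ products with the same $B$.*

### 4.2 Motifs

Our second result determines how much sampling can save.

**Theorem 4.3 (Local motifs, informal version of Theorems C.3 and D.1).** *Let $d=O(1)$, let $0\le\epsilon\le\log^{-8}K$, and let $t$ be a rich motif. The minimum number of loops in which a Transformer reports $C_t$ within error $\epsilon K$ is*
$$\widetilde\Theta\big(K\cdot\min\{K,\epsilon^{-2}\}\big).$$
*The same bound holds for reporting all 26 tables together.*

### 4.3 Further Discussion of the Scope

The lower bounds use only two features of the architecture. The state has $Kdp$ bits, and a layer sees the input only through $\widetilde AY_1$ and $\widetilde A^\top Y_2$. They therefore hold with softmax, any number of heads, any positional encoding, and weights that change between loops. They also hold if the initial state is an arbitrary function of $H$ and every loop can read a shared random string.

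The bounds concern whole tables and give no superlinear bound for a single global count. We do not determine the individual costs of the other 22 motifs, or the optimal dependence of the motif bound on large $d$.

## 5 Key Ingredients

We divide the entries of $\widetilde A$ between two players, who can then simulate a loop with $O(Kdp)$ bits of communication. Four ingredients turn this simulation into a quadratic bound.

**Thresholding.** Two vertices are nonadjacent only if neither player joins them. Likewise, a Venn region is empty only if neither player puts a vertex in it. Counting such events computes agreements between the players' strings. See Lemmas B.7 and B.8.

**Views.** We create somewhat more agreement problems than the state can remember, and call them *cells*. Every large set of table positions $(u,w)$ should involve many cells. However, the hypergraph selects a cell through one function of $u$ and a separate function of $w$. A single such map cannot spread out rows, columns and square blocks at once. We use $O(\log^3K)$ maps, covering all aspect ratios, and add their contributions. See Lemma B.2.

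**Selective Direct Product.** A short protocol has an exponentially small chance of approximating many entries, even if it chooses those entries. We compare two estimates of the probability that one answer is correct on a whole grid of inputs. See Lemmas B.4 and B.5.

**Phases.** This chance is small enough for a union bound over every possible state. Whatever the Transformer has remembered, each new batch of outputs therefore needs many further loops. See Lemma B.6.

## 6 Simulation

Section 6.1 gives the construction for walks, and Section 6.2 gives the one for motifs.

### 6.1 Blocked Degradation

One loop regenerates $q$ columns of $B$ and applies them to $q$ vectors at once. These two uses of the feature dimension produce the quadratic saving.

**Theorem 6.1 (Informal version of Theorem C.2).** *A Transformer with feature dimension $O(q)$ and $O(q)$ heads per layer reports $B^3$ in $3\lceil n_v/q\rceil^2$ loops.*

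### 6.2 Enumeration and Sampling

Given two hyperedges, one loop classifies every triple containing them. Sampling needs only one column of random indices in the initial state.

**Theorem 6.2 (Informal version of Theorem C.3).** *For every motif $t$, a Transformer with constant feature dimension reports $C_t$ within error $\epsilon K$ in $O(K\min\{K,\epsilon^{-2}\log K\})$ loops.*

## 7 Conclusion

Constant feature dimension suffices to run algorithms on the projection of a hypergraph, but for counting tasks it can cost a factor of nearly $K$ in loops. We determined how additional features reduce this cost for walks, and how additive error reduces it for local motifs. Whether a natural task with a single output needs superlinearly many loops in this architecture remains open.

# Appendix

**Roadmap.** Section A states the external results we use. Section B proves the ingredients of Section 5, and Section C proves the simulations of Section 6. Section D derives the main results.

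## A Tools From Previous Work

Besides Hoeffding's inequality, we use three facts about random signs.

**Lemma A.1.** *There are absolute constants $c_0,C_0>0$ with the following properties, where $\xi$ is a uniform sign vector of any dimension.*

- **Part 1** (Talagrand's inequality, [Tao12, Theorem 2.1.13]). *If $\phi$ is convex and 1-Lipschitz, then $\Pr[\phi(\xi)\ge\mathbb E\phi(\xi)+a]\le C_0e^{-c_0a^2}$ for all $a>0$.*
- **Part 2** (consequence of [RV13, Remark 3.3]). *A uniform $G\in\{\pm1\}^{b\times b}$ has $\mathbb E\|G\|\le C_0\sqrt b$.*
- **Part 3** ([RV13, Corollary 2.4]). *For every fixed matrix $D\ne0$ and vector $z$,*
$$\Pr\big[\|D\xi-z\|_2<\tfrac12\|D\|_F\big]\le2\exp\big(-c_0\|D\|_F^2/\|D\|^2\big).$$

## B Missing Proofs in Key Ingredients

Throughout this section, $n=2^\lambda\ge64$, and $M$ is a power of two with $n\le M\le n^2$. We put $N=n^2/M$. Section B.1 constructs the views, Section B.2 proves the direct product bound, and Section B.3 applies it to loops. Section B.4 builds the hypergraphs.

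### B.1 Views

**Lemma B.1 (Dispersers).** *For each $r\in[n]$ there is a list $\mathcal H_r$ of $8\lambda$ maps $[n]\to[r]$ such that, for every $U\subseteq[n]$ of size $r$, the average of $|h(U)|$ over $h\in\mathcal H_r$ is at least $r/8$.*

*Proof.* Choose the maps independently and uniformly. Fix $U$ and reveal their $8\lambda r$ values on $U$ one at a time. Call a step good if its value is new for that map, or if that map already has at least $r/2$ distinct values.

Each step is good with conditional probability at least $1/2$. By stochastic domination and Hoeffding's inequality, there are at least $2\lambda r$ good steps except with probability $e^{-\lambda r}$.

A map with $g$ good steps has image size at least $\min\{g,r/2\}\ge g/2$. The image sizes then sum to at least $\lambda r$, so their average is at least $r/8$. A union bound over $U$ finishes the proof, since $n^re^{-\lambda r}<1$. ∎

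A *view* is a map $\pi(u,w)=(\alpha(u),\beta(w))$ from $[n]^2$ to $[r]\times[s]$, where $r,s\le n$ are powers of two and $rs=M$. The $M$ elements of $[r]\times[s]$ are its *cells*.

**Lemma B.2 (Views).** *There are $L\le128\lambda^3$ views $\pi_1,\dots,\pi_L$ such that every $Q\subseteq[n]^2$ with $|Q|\ge2\lambda M$ satisfies $|\pi_\ell(Q)|\ge M/64$ for some $\ell$.*

*Proof.* For each admissible $(r,s)$, take all pairs $(\alpha,\beta)\in\mathcal H_r\times\mathcal H_s$. This gives at most $(\lambda+1)(8\lambda)^2\le128\lambda^3$ views.

Let $q_1\ge\dots\ge q_n$ be the sizes of the rows of $Q$. Then
$$2\lambda M\le|Q|\le\sum_{j=0}^{\lambda}2^jq_{2^j}.$$
Hence some power of two $r\le n$ has $rq_r\ge M$. Put $s=M/r$. Since $1\le s\le q_r\le n$, the pair $(r,s)$ is admissible.

Choose a set $U$ of $r$ rows, and for each $u\in U$ a set $W_u$ of size $s$, such that $\{u\}\times W_u\subseteq Q$. By Lemma B.1, some $\alpha\in\mathcal H_r$ is injective on a subset $U'\subseteq U$ of size at least $r/8$. Averaging over $\mathcal H_s$ gives a map $\beta$ with
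$$\sum_{u\in U'}|\beta(W_u)|\ge|U'|\,s/8\ge M/64.$$
The cells counted in this sum are distinct. ∎

**Definition B.3 (Hard table).** Fix these views and an integer $b$. Alice's input $x$ consists of a vector $x_{\ell,c}\in\{\pm1\}^b$ for each view $\ell$ and each of its cells $c$. Bob's input $y$ has the same form. For $(u,w)\in[n]^2$, put
$$F_{x,y}(u,w)=\sum_{\ell=1}^L\mathrm{agr}\big(x_{\ell,\pi_\ell(u,w)},\,y_{\ell,\pi_\ell(u,w)}\big).$$

### B.2 Selective Direct Product

**Lemma B.4 (Grid anticoncentration).** *There are absolute constants $\gamma\in(0,1)$ and $b_0$ for which the following holds.*

- *Let $b\ge b_0$, and let $Z\in\mathbb R^{b\times b}$ be fixed.*
- *Let $G,G'\in\{\pm1\}^{b\times b}$ be independent and uniform.*

*Then the probability that every entry of $GG'^\top-Z$ has absolute value at most $\sqrt b/4$ is at most $2^{-\gamma b^2}$.*

*Proof.* Assume $C_0\ge1$. Put $\eta=1/(32C_0^2)$ and $k=\lceil\eta b\rceil$, so that $k\le2\eta b$ for large $b$. Let $s_1\ge\dots\ge s_b$ be the singular values of $G$, and define
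$$\phi(G)=\Big(\sum_{i\le k}s_i^2\Big)^{1/2}.$$
This is the maximum of $\|PG\|_F$ over orthogonal projections $P$ of rank $k$, so it is convex and 1-Lipschitz. Part 2 of Lemma A.1 gives $\mathbb E\phi(G)\le C_0\sqrt{kb}\le b/4$. By Part 1, $\phi(G)\le b/2$ except with probability $C_0e^{-c_0b^2/16}$.

Fix $G$ with $\phi(G)\le b/2$. Let $P$ project onto the orthogonal complement of its top $k$ left singular vectors, and put $D=PG$. Since $\|G\|_F^2=b^2$,
$$\|D\|_F^2\ge\tfrac34b^2,\qquad\|D\|^2=s_{k+1}^2\le b^2/k\le b/\eta.$$

Let $\xi_j$ be row $j$ of $G'$ and let $z_j$ be column $j$ of $Z$. The event in the statement implies, for every $j$,
$$\|D\xi_j-Pz_j\|_2\le\|G\xi_j-z_j\|_2\le b/4<\tfrac12\|D\|_F.$$
The rows $\xi_j$ are independent, so Part 3 bounds the conditional probability by $(2e^{-3c_0\eta b/4})^b$. The total probability is at most
$$C_0e^{-c_0b^2/16}+2^be^{-3c_0\eta b^2/4},$$
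which is at most $2^{-\gamma b^2}$ for suitable $\gamma$ and $b_0$. ∎

**Lemma B.5 (Selective direct product).** *Assume the following.*

- *Let $b\ge b_0$, and let $x,y$ be independent and uniform.*
- *Let $\Pi$ be a deterministic protocol with at most $2^a$ transcripts.*
- *Let each transcript specify a set $Q\subseteq[n]^2$ and a function $z:Q\to\mathbb R$.*

*Say that $\Pi$ wins if $|Q|\ge2\lambda M$ and $|z-F_{x,y}|\le\sqrt b/8$ throughout $Q$. Then $\Pi$ wins with probability at most $2^{a/b-\gamma M/64}$.*

*Proof.* Fix a transcript with $|Q|\ge2\lambda M$. Its inputs form a rectangle $\mathcal X\times\mathcal Y$, of measure $\mu>0$. For every input pair, inside the rectangle or not, let $I(x,y)$ indicate that this transcript's $z$ is within $\sqrt b/8$ of $F_{x,y}$ throughout $Q$. Let $\theta$ be the average of $I$ over the rectangle.

Draw independent uniform inputs $x^1,\dots,x^b,y^1,\dots,y^b$ from the whole input space. Let $\mathcal E$ be the event that $I(x^i,y^j)=1$ for all $i,j$.

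*Lower bound on $\Pr[\mathcal E]$.* With probability $\mu^b$, every $x^i$ lies in $\mathcal X$ and every $y^j$ lies in $\mathcal Y$. Conditioned on this, two applications of Jensen's inequality show that $\mathcal E$ has probability
$$\mathbb E_{x^1,\dots,x^b\in\mathcal X}\Big(\mathbb E_{y\in\mathcal Y}\prod_iI(x^i,y)\Big)^b\ge\Big(\mathbb E_{y\in\mathcal Y}\big(\mathbb E_{x\in\mathcal X}I(x,y)\big)^b\Big)^b\ge\theta^{b^2}.$$

*Upper bound on $\Pr[\mathcal E]$.* Return to the unconditioned distribution. By Lemma B.2, there are a view $\ell$ and $M/64$ positions of $Q$ lying in distinct cells of that view. Condition on the data of all other views in all $2b$ inputs.

Consider a chosen position $(u,w)$, with cell $c$. Let $G$ have rows $x^i_{\ell,c}$ and let $G'$ have rows $y^j_{\ell,c}$. Then $F_{x^i,y^j}(u,w)$ equals $\frac12(GG'^\top)_{ij}$ plus a number fixed by the conditioning. Thus $\mathcal E$ forces $GG'^\top$ to lie entrywise within $\sqrt b/4$ of a fixed matrix. The pairs $(G,G')$ of distinct cells are independent, so Lemma B.4 gives $\Pr[\mathcal E]\le2^{-\gamma b^2M/64}$.

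*Combining the bounds.* We have $\mu^b\theta^{b^2}\le2^{-\gamma b^2M/64}$, and hence $\mu\theta\le2^{-\gamma M/64}\mu^{1-1/b}$. Now sum over transcripts. Their measures sum to one, so concavity gives $\sum\mu^{1-1/b}\le2^{a/b}$. ∎

### B.3 Phases

We say that a hypergraph table *contains $F$ at scale $\rho$* if there are hypergraphs $H(x,y)$ with three properties.

1. Their numbers of vertices and hyperedges are fixed and less than $K$.
2. Their padded incidence matrices have the form $\widetilde A_1(x)+\widetilde A_2(y)$, where both summands are 0/1 matrices.
3. At fixed distinct positions indexed by $(u,w)\in[n]^2$, the table equals $c_{u,w}\pm\rho F_{x,y}(u,w)$. The sign and the numbers $c_{u,w}$ do not depend on $x,y$.

**Lemma B.6 (Phases).** *Assume the following.*

- *Let $S=Kdp$, $M\ge256S/\gamma$ and $b\ge b_0$.*
- *Let a table contain $F$ at scale $\rho$, and let $n\le K$.*
- *Let a Transformer report this table within error $\rho\sqrt b/8$ in $T$ loops. Its initial state may depend arbitrarily on $H$.*

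*Then $T>\lfloor b/(4m)\rfloor\cdot\lfloor N/(2\lambda)\rfloor$.*

*Proof.* Put $\tau=\lfloor b/(4m)\rfloor$ and $J=\lfloor N/(2\lambda)\rfloor$, and suppose that $T\le\tau J$. By averaging, fix the Transformer's randomness so that it succeeds with probability at least $2/3$ on uniform $(x,y)$. Divide the loops into $J$ phases of at most $\tau$ loops each.

For each phase $j$ and each possible state $X$, define a protocol $\Pi_{j,X}$ that simulates phase $j$ starting from $X$. In each layer, both players compute $Y_1,Y_2$ from the common state. Alice sends $\widetilde A_1Y_1$ and $\widetilde A_1^\top Y_2$, and Bob sends the corresponding products with $\widetilde A_2$. Both can then compute the next state.

Each transmitted entry is a sum of at most $K\le2^p$ fixed-point numbers, so it takes $2p$ bits. A layer therefore costs $8S$ bits, and the phase costs at most $8Sm\tau\le2Sb$ bits.

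The transcript determines everything reported in the phase. Let $Q$ be the set of pairs $(u,w)$ whose positions are reported. Convert the first reported value at each such position to an estimate $z(u,w)$ of $F$, using property 3. By Lemma B.5, $\Pi_{j,X}$ wins with probability at most $2^{2S-4S}$.

In a successful run, some phase reports at least $n^2/J\ge2\lambda M$ distinct pairs. The protocol for that phase and its actual starting state then wins. There are at most $2^S$ states, so the success probability is at most
$$J\cdot2^S\cdot2^{-2S}\le K2^{-K}<2/3.$$
This is a contradiction. ∎

### B.4 Thresholding

Write $\pi_\ell=(\alpha_\ell,\beta_\ell)$, with cell set $[r_\ell]\times[s_\ell]$. In both constructions below, each incidence entry depends on at most one player's input. This gives property 2.

**Lemma B.7 (Walks).** *If $N\ge2$, $b=N/2$ and $12Ln<K$, then the walk table contains $F$ at scale $1$.*

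*Proof.* Take vertex sets $U$ and $W$, each a copy of $[n]$. For each view $\ell$, take two more sets $P_\ell$ and $P'_\ell$ of $n$ vertices. Split $P_\ell$ into $r_\ell$ equal blocks and $P'_\ell$ into $s_\ell$ equal blocks.

A cell $c$ corresponds to a pair of blocks, and so to $N=2b$ vertex pairs. Label these pairs bijectively by $(c,i,\xi)$, where $i\in[b]$ and $\xi\in\{\pm1\}$. Create the following hyperedges.

- For $v\in P_\ell$, take $v$ together with all $u\in U$ such that $\alpha_\ell(u)$ is the block of $v$.
- For $v'\in P'_\ell$, take $v'$ together with all $w\in W$ such that $\beta_\ell(w)$ is the block of $v'$.
- For $v\in P_\ell$, take $v$ together with all $v'\in P'_\ell$ such that the label $(c,i,\xi)$ of $(v,v')$ has $x_{\ell,c}(i)\ne\xi$.
- For $v\in P_\ell$, take the same construction with $y$ in place of $x$.

A pair labelled $(c,i,\xi)$ is nonadjacent exactly when $x_{\ell,c}(i)=y_{\ell,c}(i)=\xi$. Cell $c$ therefore contains $N-\mathrm{agr}(x_{\ell,c},y_{\ell,c})$ edges.

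Every hyperedge lies within two consecutive layers of the sequence $U,\ \bigcup_\ell P_\ell,\ \bigcup_\ell P'_\ell,\ W$. A walk of length three from $u$ to $w$ must advance one layer at each step. Hence
$$(B^3)_{u,w}=LN-F_{x,y}(u,w).$$

Finally, add a new private vertex to each hyperedge, and then a singleton hyperedge for each vertex. This makes the rows of the unpadded incidence matrix distinct and nonzero, and likewise its columns. The neighbors of a private vertex form a clique, so no shortest path passes through it. Since $U$ and $W$ are at distance at least three, the displayed counts are unchanged. The result has at most $8Ln$ vertices and $12Ln$ hyperedges. ∎

**Lemma B.8 (Motifs).** *Let $t$ be a rich motif, and let $b,\rho$ be positive integers with $b\rho\le N$. If $8Ln<K$, then $C_t$ contains $F$ at scale $\rho$.*

*Proof.* Put $R=M/n$. Since $s_\ell\le n$, we have $r_\ell\ge R$. Identify $[r_\ell]$ with $[r_\ell/R]\times[R]$, and write $\alpha_\ell=(\alpha'_\ell,\alpha''_\ell)$ accordingly. A cell is now a triple $(a',a,k)\in[r_\ell/R]\times[R]\times[s_\ell]$.

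*Step 1: empty triple intersections.* Create hyperedges $e_u$ and $f_w$ for $u,w\in[n]$. Also create $\rho$ *probe* hyperedges for each label $(\ell,a,i,\xi)\in[L]\times[R]\times[b]\times\{\pm1\}$. The vertices are as follows.

- For each $(\ell,a',k)$ there is a data vertex for Alice. It lies in $e_u$ when $\alpha'_\ell(u)=a'$, and in $f_w$ when $\beta_\ell(w)=k$. It lies in a probe labelled $(\ell,a,i,\xi)$ when $x_{\ell,(a',a,k)}(i)\ne\xi$. It lies in no probe of another view.
- For each $(\ell,a',k)$ there is a data vertex for Bob, defined in the same way from $y$.
- For each $(\ell,a)$ there is a selector vertex. It lies in $e_u$ when $\alpha''_\ell(u)\ne a$, in every $f_w$, and in exactly those probes whose labels begin with $(\ell,a)$.
- Every hyperedge has one private vertex.

Let $g$ be a probe labelled $(\ell,a,i,\xi)$. Only three vertices can lie in $e_u\cap f_w\cap g$. They are the selector $(\ell,a)$ and the two data vertices indexed by $(\ell,\alpha'_\ell(u),\beta_\ell(w))$. The intersection is therefore empty exactly when
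$$a=\alpha''_\ell(u)\quad\text{and}\quad x_{\ell,\pi_\ell(u,w)}(i)=y_{\ell,\pi_\ell(u,w)}(i)=\xi.$$
Exactly $\rho F_{x,y}(u,w)$ probes satisfy this condition.

*Step 2: choosing the region.* Describe a Venn region by its membership pattern $\kappa\in\{0,1\}^3\setminus\{000\}$. If $t$ has an empty region, let $\kappa$ be that region. Otherwise let $\kappa=111$.

Regard the $e_u$, the $f_w$ and the probes as classes 1, 2 and 3. Whenever $\kappa_j=0$, replace each hyperedge of class $j$ by its complement in the current vertex set. A vertex now has pattern $\kappa$ in $(e_u,f_w,g)$ exactly when it previously lay in all three.

For each of the other six patterns $\kappa'$, add one vertex. It belongs to all hyperedges of class $j$ if $\kappa'_j=1$, and to none of them otherwise. These vertices make all hyperedges nonempty and distinguish hyperedges of different classes. The private vertices from Step 1 distinguish hyperedges within a class.

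In every triple $(e_u,f_w,g)$, the six regions other than $\kappa$ are now nonempty. Region $\kappa$ is empty for exactly $\rho F_{x,y}(u,w)$ probes. Triples whose third member is not a probe have motifs independent of $x,y$. Hence
$$C_t(e_u,f_w)=c_{u,w}\pm\rho F_{x,y}(u,w),$$
with the plus sign when $t$ has an empty region and the minus sign otherwise.

*Step 3: size.* There are $2LRb\rho\le2Ln$ probes, and so at most $4Ln$ hyperedges. The number of vertices is at most $2Ln+LR+4Ln+6\le8Ln$. ∎

## C Missing Proofs in Simulation

Row $i$ of the initial state holds $1$, $i$, $i^2$, $n_v$ and $n_e$. This integer positional encoding replaces the circular one of [HLS+25] and avoids rounding errors. Loop counters are copied in every row. All stored values below are integers of size $K^{O(1)}$, so precision $O(\log K)$ represents them exactly.

**Lemma C.1 (Operations).** *Each of the following takes $O(1)$ layers and $O(q)$ scratch columns when applied to $O(q)$ columns.*

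- **Part 1.** *Row-wise integer linear combinations, comparisons, Boolean operations and selections.*
- **Part 2.** *A lookup, using one head, in which each row $i$ reads from the row whose index $a_i$ it holds.*
- **Part 3.** *Multiplication by $\widetilde A$ or by $\widetilde A^\top$.*
- **Part 4.** *Writing the sum of a column into every row.*

*Proof.* These are variants of the operations in [BF24, HLS+25].

For an integer $z$, the indicator of $z\ge1$ is $\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1)$. For a bit $\beta$ and $0\le z\le\Lambda$, we have $\beta z=\mathrm{ReLU}(z-\Lambda(1-\beta))$. Signed values pass through the network as $\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$. A column is overwritten by adding its new value minus its old value. This proves Part 1.

For Part 2, give row $i$ the query $(a_i,1)$ and row $j$ the key $(2j,-j^2)$. The score is $a_i^2-(j-a_i)^2$, which is uniquely maximized at $j=a_i$. Taking $a_i=i$ makes the attention matrix the identity, which proves Part 3. For Part 4, use zero scores to obtain the mean, and let the value matrix multiply by $K$. ∎

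Part 1 also implements any fixed number of nested counters, with one execution of the innermost body per loop.

**Theorem C.2 (Formal version of Theorem 6.1).** *For $1\le q\le K$, a deterministic Transformer with $O(1)$ layers, feature dimension $O(q)$, $O(q)$ heads per layer and precision $O(\log K)$ reports $B^3$ exactly in $3\lceil n_v/q\rceil^2$ loops.*

*Proof.* Pad $B$ with zeros to size $K\times K$. Split the vertices into $\lceil n_v/q\rceil$ consecutive blocks. For a block $I=\{j_1,\dots,j_q\}$, let $E_I\in\{0,1\}^{K\times q}$ consist of the corresponding standard basis vectors, with zero columns for missing vertices in the last block. Part 1 of Lemma C.1 computes $E_I$ from the block counter.

Suppose the state holds a matrix $V\in\mathbb Z^{K\times q}$ whose row 0 is zero. We compute $BV$ with one loop per block $I$.

First compute $\widetilde A\widetilde A^\top E_I$, replace its positive entries by one, and set the entries $(j_h,h)$ to zero. The result is $D=BE_I$.

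Next use $q$ lookup heads. In head $h$, row $i$ reads row $D_{i,h}j_h$ of $V$. The heads' outputs are added, and row 0 of $V$ is zero, so row $i$ receives $\sum_hB_{i,j_h}V_{j_h}$. Accumulating over the blocks gives $BV$ in $\lceil n_v/q\rceil$ loops. Its row 0 is again zero.

For each block $I'$, start from $V=E_{I'}$, apply this procedure three times, and report $B^3E_{I'}$. ∎

**Theorem C.3 (Formal version of Theorem 6.2).** *For every motif $t$, there are Transformers with $O(1)$ layers, heads and features, and precision $O(\log K)$, that report $C_t$*

- *exactly and deterministically in $K^2$ loops, and*
- *within error $\epsilon K$ in $K\lceil2\epsilon^{-2}\ln K\rceil$ loops, for any $\epsilon\in(0,1]$.*

*Proof.* We first describe one loop. Given hyperedges $e$ and $g$, obtain their indicator vectors by multiplying standard basis vectors by $\widetilde A$. Form the indicators of $e\cap g$, $e\setminus g$, $g\setminus e$ and the complement of $e\cup g$.

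Multiplying these by $\widetilde A^\top$ gives, in each row $f$, the sizes of the four Venn regions inside $f$. Subtracting from the column sums of the first three indicators gives the three regions outside $f$. Part 1 of Lemma C.1 then computes a bit $\chi_{e,g}(f)$. It equals one exactly when $e,f,g$ are distinct hyperedges with motif $t$.

For exact counting, run over all pairs $(e,g)$ and report the column sum of $\chi_{e,g}$.

For estimation, put $k=\lceil2\epsilon^{-2}\ln K\rceil$. If $k\ge K$, use the exact method. Otherwise, store independent uniform indices $g_1,\dots,g_k\in[n_e]$ in one column of the initial state. For each $e$, spend $k$ loops looking up these indices and accumulating $\sum_j\chi_{e,g_j}$. The decoder reports $n_e/k$ times the value in row $f$ as its estimate of $C_t(e,f)$.

By Hoeffding's inequality, each estimate errs by more than $\epsilon n_e$ with probability at most $2e^{-2k\epsilon^2}\le2K^{-4}$. A union bound over the pairs completes the proof. ∎

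## D Missing Proofs in Main Results

**Theorem D.1 (Lower bounds).** *For each number of layers $m$ there is a constant $c>0$ for which the following holds.*

- *Let $K\ge1/c$, and let the Transformer be as in Definition 3.3, with an initial state that may depend arbitrarily on $H$.*
- *Let $\nu=K/(dp\log^6K)$, and assume $\nu\ge c^{-1}\log K$.*

*Then:*

- **Part 1.** *Reporting $B^3$ exactly takes at least $c\,\nu^2/\log K$ loops.*
- **Part 2.** *For a rich motif $t$ and $0\le\Delta\le c\nu$, reporting $C_t$ within error $\Delta$ takes at least*
$$c\,\frac{\nu}{\log K}\cdot\min\Big\{\nu,\frac{\nu^2}{\Delta^2}\Big\}$$
*loops. When $\Delta=0$, the minimum is read as $\nu$.*

*Proof.* Let $n=2^\lambda$ be the largest power of two that is at most $K/(2^{11}\log^3K)$. Let $M$ be the least power of two that is at least $256Kdp/\gamma$. Then $M\ge n$ and $N=n^2/M=\Theta(\nu)$.

For small enough $c$, we have $n\ge64$ and $N\ge2\lambda$, so Section B applies. The bound $L\le128\lambda^3$ gives $12Ln<K$. Moreover,
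$$\lfloor N/(2\lambda)\rfloor=\Omega(\nu/\log K).$$

For Part 1, take $b=N/2$. It is at least $\max\{b_0,4m\}$ when $c$ is small. Lemmas B.7 and B.6 give $T=\Omega(\nu^2/\log K)$.

For Part 2, take
$$b=\Big\lfloor\min\Big\{N,\Big(\frac{N}{16\Delta}\Big)^2\Big\}\Big\rfloor,\qquad\rho=\lfloor N/b\rfloor.$$
Again $b\ge\max\{b_0,4m\}$ when $c$ is small. We have $b\rho\le N$ and $\rho\ge N/(2b)$, so
$$\frac{\rho\sqrt b}{8}\ge\frac{N}{16\sqrt b}\ge\Delta.$$
Lemmas B.8 and B.6 give $T=\Omega(b\nu/\log K)$, which is the stated bound. ∎

*Proof of Theorem 4.1.* The upper bound is Theorem C.2 with $q=\Theta(d)$. For the lower bound, $\nu=\Theta(K/(d\log^7K))$. If $\nu\ge c^{-1}\log K$, apply Part 1 of Theorem D.1. Otherwise $K^2/d^2$ is polylogarithmic in $K$, and $T\ge1$ suffices. ∎

*Proof of Corollary 4.2.* The upper bound is the multiplication procedure in Theorem C.2 with $q=1$. Conversely, $3n_v$ products with vectors of the stated form produce all columns of $B^3$, using constantly many additional columns. Theorem 4.1 shows that these products need $\widetilde\Omega(K^2)$ loops in total. ∎

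*Proof of Theorem 4.3.* The upper bound is Theorem C.3, run for all 26 motifs in parallel if required. For the lower bound, $\nu=\Theta(K/\log^7K)$, so $\Delta=\epsilon K\le c\nu$ for large $K$. Part 2 of Theorem D.1 gives $\widetilde\Omega(K\min\{K,\epsilon^{-2}\})$ loops for each rich motif, and hence for all 26 tables together. ∎
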